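# The Minimax Rate of Iterate Averaging for Distributed Stochastic Convex-Concave Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many distributed methods for constrained minimax problems, including LocalAdaSEG of Liao et al., each worker takes projected steps along its own stochastic gradients and a server averages the results. We determine, up to absolute constants, the best duality gap that any such method can guarantee on smooth problems. With $M$ workers, $R$ rounds and $K$ oracle calls per worker per round, it is

$$\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{S_*KR}},\qquad S_*=\min\Big\{M,\;R,\;\max\Big\{1,\Big(\frac{\sigma^2R}{L^2D^2K}\Big)^{1/3}\Big\}\Big\}.$$

Here $L$ is the smoothness, $D$ the radius of the domain and $\sigma$ the noise level. The lower bound holds on a box-constrained bilinear game. It allows arbitrary learning rates, diagonal preconditioners, local momentum and averaging weights, even when they are chosen with knowledge of the game. A new extragradient scheme attains it. Consequently, linear speed-up by averaging takes $\Theta(M)$ times as many rounds as minibatch extragradient. We also find the exact dependence on the workers' gradient memory, and show that LocalAdaSEG with its prescribed smooth-case tuning can lose a factor $\sqrt M$ against a single worker.

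## 1 Introduction

Stochastic minimax problems model games, robust learning and adversarial training. We study

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\tag{1}$$

where $\mathcal X,\mathcal Y$ are compact convex sets and $F$ is convex-concave. There are $M$ workers with the same stochastic gradient oracle. Each calls it $K$ times in each of $R$ communication rounds, and we write $T=KR$.

Liao, Shen, Duan, Kolar and Tao [1] proposed LocalAdaSEG for this setting. Its workers run projected extragradient with adaptive learning rates, and its server periodically forms a weighted average of their iterates. The guarantees contain the term $\sigma D/\sqrt{MT}$, which represents linear speed-up. They also contain terms that do not decrease with $M$.

There are **three natural ways** to try to remove those terms while keeping the design. First, one can choose better learning rates and averaging weights. Second, workers can reuse old gradients, as momentum and Adam do. Third, they can communicate more often. Known oracle lower bounds do not show how far these changes can go. Those bounds also apply to minibatch extragradient, which pools gradients *before* projecting. This leads to the question:

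> *What is the best speed-up available when workers project locally and the server only averages?*

We answer it for smooth problems in every parameter regime. There are three contributions.

**A lower bound for all averaging methods.** Even with unlimited gradient memory, the speed-up is at most of order $\max\{1,(\sigma^2R/(L^2D^2K))^{1/3}\}$. This is the main result. The proof constructs a bilinear game along which progress travels at a bounded speed, whatever the number of workers.

**A matching algorithm.** Repeated local projection and averaging can simulate a pooled projection accurately enough to attain the lower bound, with no logarithmic loss. In particular, averaging feasible iterates *can* give linear speed-up, and we identify exactly when.

**Tightness of the guarantees for LocalAdaSEG.** Examples in at most three dimensions show that no base learning rate gives LocalAdaSEG a worst-case speed-up. The terms in [1] that obstruct it are attained.

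## 2 Related Work

The closest lower bounds are those of Novoselov et al. [2] and Dvinskikh et al. [3], which extend the theory of Woodworth et al. [4] to variational inequalities. On unconstrained affine problems, [3] shows that local extragradient attains $O(LD^2/T+\sigma D/\sqrt{MT})$ with a single final average. It lists projected updates and unequal weights as open.

Yuan, Zaheer and Reddi [5] identified the conflict between projection and averaging and named it the curse of primal averaging. They support it with examples and experiments. Our theorems give its minimax cost for problem (1). Table 1 compares the rates, and Appendix A credits the techniques we use.

| Result | Scope | Rate | Example |
|---|---|---|---|
| Upper bound [1] | LocalAdaSEG with base rate 1 and gradients bounded by $G_0$ | $\tilde O\big(\frac{G_0D}{\sqrt T}+\frac{\sigma D}{\sqrt{MT}}\big)$ | $T^{-1/2}$ |
| Both bounds [2] | all methods, unconstrained monotone operators | $\tilde\Theta\big(\min\{LD^2,\frac{LD^2}{T}+\frac{\sigma D}{\sqrt T},\frac{LD^2}{R}+\frac{\sigma D}{\sqrt{MT}}\}\big)$ | $T^{-1}$ |
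| Lower bound [3] | zero-respecting methods, constrained affine operators | $\Omega\big(\min\{\frac{LD^2}{R\log(eM)},\frac{\sigma^2}{LT}\}\big)$ | $T^{-1}$ |
| **Both bounds, this paper** | all averaging methods, constrained smooth or bilinear games | $\Theta\big(\frac{LD^2}{T}+\frac{\sigma D}{\sqrt{S_*T}}\big)$ | $T^{-2/3}$ |

*Table 1. The last column takes $L,D,\sigma,G_0,K$ constant, $M=T$ and unlimited memory, and omits logarithms. The lower bounds of [2, 3] are stated for the weak gap.*

## 3 Methodology

### 3.1 Notations and Assumptions

Let $\mathcal Z=\mathcal X\times\mathcal Y$, let $\Pi$ be the Euclidean projection onto $\mathcal Z$, and let $G=(\nabla_xF,-\nabla_yF)$. The error of $z=(x,y)$ is

$$\operatorname{DualGap}(z)=\max_{y'\in\mathcal Y}F(x,y')-\min_{x'\in\mathcal X}F(x',y).$$

We call a game *bilinear* if $F$ is affine in each player's variable.

**Assumption 1 (Bounded Domain).** $0\in\mathcal Z$, and $\|z\|\le D$ on $\mathcal Z$.

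**Assumption 2 (Bounded Variance).** An oracle call at $z$ uses fresh randomness and returns $\tilde G(z)$ with $\mathbb E\tilde G(z)=G(z)$ and $\mathbb E\|\tilde G(z)-G(z)\|^2\le\sigma^2$.

**Assumption 3 (Smoothness).** $G$ is $L$-Lipschitz on $\mathcal Z$.

**Definition (Averaging method with memory $W$).** Each worker keeps a finite pool of points, initially $\{0\}$. In each round it makes $K$ oracle calls at points of its pool. Before, between and after these calls, it may add finitely many points of two kinds:

- **(A)** a convex combination of points in its pool;
- **(P)** a point $\Pi[z-\sum_iH_ig_i]$, where $z$ is in its pool, the $g_i$ are among its own $W$ latest oracle replies, and the $H_i$ are diagonal matrices.

After each round, every pool is replaced by the union of all pools. The output is a convex combination of the final pool.

Taking $W\ge T$ makes the memory unlimited. In the lower bound, all choices may depend on the instance and on the replies of all workers.

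LocalAdaSEG is an averaging method with $W=1$. The class also contains the projected versions of Local SGDA [6] and Extra Step Local SGD [7], and projected consensus methods on any graph [8]. With $W=T$ it contains projected Local Adam, provided the first-moment buffers stay on the workers. It excludes methods that step along pooled gradients, average unprojected points, or extrapolate at the server.

Define

$$S_0=\Big(\frac{\sigma^2R}{L^2D^2K}\Big)^{1/3},\qquad S_*=\min\Big\{M,\;R,\;1+\frac WK,\;\max\{1,S_0\}\Big\}.\tag{2}$$

### 3.2 AvgSEG Algorithm

Our algorithm has an integer parameter $S$ and a learning rate $\eta$.

> **Algorithm 1: AvgSEG$(S,\eta)$**
>
> **Subroutine** $\operatorname{Step}(z,w)$, which takes $2S$ rounds:
> 1. For $S$ rounds, every worker $m$ calls the oracle at $w$. Let $g^m$ be the mean of its $SK$ replies.
> 2. Set $p_0=z$. For $s=1,\dots,S$, with $\beta_s=2/(s+1)$, use one round to compute
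> $$p_s^m=\Pi\big[(1-\beta_s)p_{s-1}+\beta_s(z-\eta g^m)\big],\qquad p_s=\frac1M\sum_mp_s^m .$$
> Oracle replies in these rounds are ignored.
> 3. Return $(\hat p,p_S)$, where $\hat p=\frac{2}{S(S+1)}\sum_{s=1}^Ss\,p_s$.
>
> **Main loop:** set $z_0=0$. For $e=1,\dots,E=\lfloor R/(4S)\rfloor$, compute
> $$(w_e,w_e')=\operatorname{Step}(z_{e-1},z_{e-1}),\qquad (v_e,z_e)=\operatorname{Step}(z_{e-1},w_e).$$
>
> **Output:** $\bar z=\frac1E\sum_ew_e$.

**Membership in the class.** Each $p_s^m$ comes from one operation (A) and one operation (P) with scalar coefficients. Memory $2SK$ suffices.

**Why gradients are reused.** Collecting a local batch divides the variance by $SK$. Reusing it over $S$ averaging rounds divides the error caused by local projection by another factor $S$. At $S=M$, this error has the same order as the variance of the pooled batch.

### 3.3 Convergence Results

Throughout, $L,D,\sigma>0$ and $M,K,R,W$ are positive integers. Proofs are in Appendix B.

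**Theorem 1 (Lower Bound).** *There are a bilinear game on a box of dimension polynomial in $MT$ and an oracle, satisfying Assumptions 1–3, on which every averaging method with memory $W$ has*

$$\mathbb E[\operatorname{DualGap}(\bar z)]\ge\frac1{1000}\Big(\frac{LD^2}{T}+\frac{\sigma D}{\sqrt{S_*T}}\Big).$$

*The oracle always satisfies $\|\tilde G(z)-G(z)\|\le\sigma$ and $\|\tilde G(z)\|\le\sigma+LD$.*

**Theorem 2 (Upper Bound).** *Let Assumptions 1–3 hold and let $1\le S\le\min\{M,R/4\}$. With $\eta=\min\{\frac1{3L},\frac{DS\sqrt K}{6\sigma\sqrt E}\}$, AvgSEG satisfies*

$$\mathbb E[\operatorname{DualGap}(\bar z)]\le\frac{12LD^2S}{R}+\frac{20\sigma D}{\sqrt{ST}}.\tag{3}$$

*Moreover, for every $T\ge2$ and $W\ge 1$, an averaging method with memory $W$, tuned using only the parameters in (2), satisfies*

$$\mathbb E[\operatorname{DualGap}(\bar z)]=O\Big(\frac{LD^2}{T}+\frac{\sigma D}{\sqrt{S_*T}}\Big).$$

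Thus $S_*$ is, up to constants, the number of workers that averaging can put to use.

**Remark 1 (Rounds needed for linear speed-up).** Let $M$ exceed a sufficiently large constant. By the two theorems, an averaging method can guarantee $O(\sigma D/\sqrt{MT})$ if and only if

$$W\gtrsim MK\qquad\text{and}\qquad R\gtrsim M\Big(1+\frac{LD}{\sigma}\sqrt{MT}\Big).$$

The second condition combines $R\gtrsim M$ with $S_0\gtrsim M$, using $K=T/R$.

**Remark 2 (Baseline: minibatch extragradient).** Pooling gradients gives the rate $O(LD^2/R+\sigma D/\sqrt{MT})$ [9]. It reaches linear speed-up once $R\gtrsim1+(LD/\sigma)\sqrt{MT}$, so averaging costs a factor $\Theta(M)$ in rounds. For a fixed budget with $S_0\ge1$, minibatching can use $S_0^3$ workers, whereas averaging can use only $O(S_0)$.

**Remark 3 (Short memory).** If $W\le K$, then $S_*\le2$. Hence no change to the learning rates, weights or communication interval of LocalAdaSEG gives a worst-case speed-up beyond a constant. This case needs only the elementary linear instance in Step 1 of the proof. That instance has $\|G\|\le\sigma/\sqrt T$, so for $T\ge M$ it lies in the noise-dominant regime considered in [1].

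**Proof Sketch of Theorem 1.** Divide the coordinates into blocks arranged in a chain. The game is solved by moving every block to its upper face, and a block receives a signal only when a neighbor has moved.

Near the front of the chain, an oracle reply reveals roughly a $1/d$ fraction of a block. After $s$ rounds, a worker can therefore move a fraction $sK/d$ of that block. Averaging cannot add up the progress of different workers within a round. Total progress in $s$ rounds is thus about $s^2K/d$, and each block takes about $S=\sqrt{d/K}$ rounds. A chain of $R/S$ blocks then leaves a gap of order $\min\{LD^2S/R,\ \sigma D/\sqrt{ST}\}$.

The difficulty is that a bilinear chain passes on arbitrarily small signals. A method can work on many blocks at once, and the server can select its luckiest worker. We control both effects with an exponentially weighted potential and an oracle whose sparsity changes geometrically on each side of the front.

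## 4 Examples for LocalAdaSEG

For LocalAdaSEG itself, high dimension is unnecessary. In this section and Appendix B.3, $T$ counts extragradient steps, as in [1]. Worker $m$ computes

$$z_t^m=\Pi[u_t^m-\eta_t^m\tilde G(u_t^m)],\qquad \tilde z_t^m=\Pi[u_t^m-\eta_t^m\tilde G(z_t^m)].$$

Here $u_1^m=0$. The next starting point $u_{t+1}^m$ is $\tilde z_t^m$, except at communication times, when it is a weighted average of the points $\tilde z_t^{m'}$. The learning rate, which follows Bach and Levy [10], is

$$\eta_t^m=\frac{\alpha D}{\sqrt{G_0^2+\sum_{\tau<t}(Z_\tau^m)^2}},\qquad (Z_t^m)^2=\frac{\|z_t^m-u_t^m\|^2+\|z_t^m-\tilde z_t^m\|^2}{5(\eta_t^m)^2}.$$

The output $\bar z$ is the mean of all $z_t^m$.

**Theorem 3 (Every Base Learning Rate).** *For every $\alpha>0$ and $T$, there is a linear game on a box of dimension at most three, satisfying Assumptions 1–3 and $\|\tilde G\|\le2\sigma$, on which LocalAdaSEG with $G_0=2\sigma$ has*

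$$\mathbb E[\operatorname{DualGap}(\bar z)]\ge\frac{\sigma D}{112}\min\Big\{1,\frac{\max\{\alpha,1/\alpha\}}{\sqrt T}\Big\}$$

*for every $M$ and every communication interval.*

This matches the guarantees of [1], up to logarithms, for each of its three tunings when $M\le T$.

- For $\alpha=1$, the gap is $\Omega(\sigma D/\sqrt T)$.
- For the smooth-case choice $\alpha=M^{-1/2}$, it is $\Omega(\sigma D\sqrt{M/T})$. This is the term $D\sqrt M\,\mathcal V_1(T)/T$ in [1, Theorem 2], since the cumulative gradient norm $\mathcal V_1(T)$ is of order $\sigma\sqrt T$ here.
- For $\alpha=T^\epsilon/\sqrt M\ge1$ with $\epsilon<1/2$, it is $\Omega(\sigma D/\sqrt{MT^{1-2\epsilon}})$. This is the leading term in the appendix of [1], and it is never below the single-worker rate.

**Additional Discussions.** Theorem 1 concerns averaging methods, and Remark 2 shows that this restriction is necessary. As in [3, 4], its main instance has growing dimension and query-dependent noise. AvgSEG is tuned with $L$ and $\sigma$, and we do not give a tuning-free version. We also do not determine the rate for nonsmooth games with long memory.

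## 5 Conclusion

We found the minimax rate of methods that project locally and average at the server. With short gradient memory, as in LocalAdaSEG, they gain at most a constant factor from additional workers in the worst case. With long memory they can reach linear speed-up, at $\Theta(M)$ times the communication of minibatch extragradient. The corresponding rates for nonsmooth games and for smooth minimization remain open.

## Appendix A: Related Works

**Local methods.** When $S_*=S_0$, our noise term equals $(L\sigma^2D^4)^{1/3}/(K^{1/3}R^{2/3})$. The same expression is the drift term of Local SGD [11], which Glasgow et al. [12] proved tight for that algorithm. There it comes from a nonlinear gradient, and it disappears on unconstrained affine problems [3, 11]. Here it comes from the constraints, occurs for an affine operator, and applies to the whole class. The dual-aggregation methods of [5, 13] lie outside this class.

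**Lower-bound techniques.** Bilinear chains are standard [3, 14], as are oracles that depend on the progress of the query [4, 15]. Step 1 below resembles the sparsity bound for Frank–Wolfe methods [16]. The dilution of sparse updates by averaging is also discussed in [17]. Exponential weights are a usual way to bound propagation speed. The new ingredients are the multiscale oracle and the second-order recursion (7).

**Upper-bound techniques.** The subroutine Step adapts the weights and the two outputs of Lan's gradient sliding [18]. Solving a proximal subproblem on a stored batch over several rounds appears in minibatch-prox [19]. The outer analysis follows stochastic mirror-prox [9].

## Appendix B: Proof of Theorems

Let $\mathcal H_r$ be the convex hull of the common pool after round $r$, with $\mathcal H_0=\{0\}$. Let $I_r^m$ be the union of the supports of the replies that worker $m$ may use in round $r$. There are at most $\min\{T,K+W\}$ such replies.

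**Lemma 4 (One-round progress).** *Let $\mathcal Z=[-\rho,\rho]^n$. For weights $\omega_i>0$, put $\|z\|_\omega=\sum_i\omega_i|z_i|/\rho$ and $\omega(I)=\sum_{i\in I}\omega_i$. Every run of an averaging method satisfies*

$$\max_{z\in\mathcal H_r}\|z\|_\omega\le\max_{z\in\mathcal H_{r-1}}\|z\|_\omega+\max_m\omega(I_r^m).$$

*Proof.* Consider the points of $\mathcal Z$ that agree outside $I_r^m$ with some point of $\mathcal H_{r-1}$. This set is convex and contains worker $m$'s pool at the start of round $r$. It is closed under (P), because the $H_i$ are diagonal and $\Pi$ acts coordinatewise. It therefore contains the worker's pool at the end of the round, before merging.

The coordinates in $I_r^m$ contribute at most $\omega(I_r^m)$ to the norm, so the bound holds for every pool point. Convexity of the norm extends it to $\mathcal H_r$. ∎

**Lemma 5 (Projection by averaging).** *In a call of $\operatorname{Step}(z,w)$, put*

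$$g=\frac1M\sum_mg^m,\qquad \varepsilon=\frac{8\eta^2}{(S+1)M}\sum_m\|g^m-g\|^2.$$

*Then, for all $u\in\mathcal Z$,*

$$2\eta\langle g,\hat p-u\rangle\le\|u-z\|^2-\|u-p_S\|^2-\|\hat p-z\|^2+\varepsilon.$$

*In particular, $\|\hat p-p_S\|^2\le\varepsilon$.*

*Proof.* Put $q^m=z-\eta g^m$, $q=z-\eta g$ and $V=\frac1M\sum_m\|q^m-q\|^2$. The point $p_s^m$ minimizes $\|p-q^m\|^2+\frac{s-1}2\|p-p_{s-1}\|^2$ over $\mathcal Z$. By strong convexity, after dropping a nonnegative term,

$$\|p_s^m-q^m\|^2+\tfrac{s+1}2\|u-p_s^m\|^2\le\|u-q^m\|^2+\tfrac{s-1}2\|u-p_{s-1}\|^2.$$

Replacing $q^m$ by $q$ on both sides adds $2\langle q^m-q,\,p_s^m-u\rangle$ to the right side.

Since $\sum_m(q^m-q)=0$, the mean of this term over $m$ is unchanged if $u$ is replaced by $\tilde p_s=\Pi[(1-\beta_s)p_{s-1}+\beta_sq]$. Nonexpansiveness of $\Pi$ gives $\|p_s^m-\tilde p_s\|\le\beta_s\|q^m-q\|$. The mean is therefore at most $2\beta_sV\le4V/s$.

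Average over $m$, apply Jensen's inequality and multiply by $s$:

$$s\|p_s-q\|^2+\tfrac{s(s+1)}2\|u-p_s\|^2\le s\|u-q\|^2+\tfrac{(s-1)s}2\|u-p_{s-1}\|^2+4V.$$

Sum over $s$, divide by $S(S+1)/2$ and apply Jensen's inequality again:

$$\|\hat p-q\|^2+\|u-p_S\|^2\le\|u-q\|^2+\frac{8V}{S+1}.$$

Substituting $q=z-\eta g$ gives the first claim. Taking $u=\hat p$ gives the second. ∎

### B.1 Proof of Theorem 1

**Step 1. A linear instance.** Let $S_1=\min\{M,R,1+W/K\}$, $n=2S_1T$ and $\rho=D/\sqrt n$. The number $n$ is an even integer. Split the coordinates of $[-\rho,\rho]^n$ equally between the players and set

$$F(x,y)=\frac\sigma n\Big(\sum_iy_i-\sum_ix_i\Big).$$

The oracle returns $-\sigma$ times a uniformly random coordinate vector. It is unbiased, and its error has norm at most $\sigma$.

Lemma 4 with unit weights gives $\|\bar z\|_1\le\rho R\min\{T,K+W\}$. Also, $\bar z$ has at most $MT$ nonzero coordinates. Hence $\|\bar z\|_1\le\rho S_1T=\rho n/2$, and

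$$\operatorname{DualGap}(\bar z)=\sigma\rho-\frac\sigma n\sum_i\bar z_i\ge\frac{\sigma\rho}2\ge\frac{\sigma D}{3\sqrt{S_1T}}.$$

**Step 2. The chain.** Take $N\ge2$ blocks $B_1,\dots,B_N$ of $b$ coordinates each. Let $\rho=D/\sqrt{Nb}$ and $\mathcal Z=[-\rho,\rho]^{Nb}$. Odd blocks belong to $x$ and even blocks to $y$. Define

$$a_j(z)=\frac1{b\rho}\sum_{i\in B_j}z_i\in[-1,1]\quad(1\le j\le N),\qquad a_0=1,\qquad a_{N+1}=0.$$

For $0<\Delta\le LD^2/(2N)$, let

$$F=\Delta\sum_{j=1}^N(-1)^ja_{j-1}a_j.$$

This game is bilinear. With $\delta=\Delta\sqrt N/D$ and $c_j=a_{j+1}-a_{j-1}$, its operator is

$$G(z)=\delta\sum_{j=1}^Nc_j(z)\frac{\mathbf 1_{B_j}}{\sqrt b}.$$

The map $z\mapsto(a_1,\dots,a_N)$ has norm $\sqrt N/D$. So $G$ has Lipschitz constant at most $2\Delta N/D^2\le L$, and $\|G\|\le2\delta\sqrt N\le LD$.

In a bilinear game, $\operatorname{DualGap}(z)=\max_{u\in\mathcal Z}\langle G(z),z-u\rangle$. Telescoping gives $\sum_jc_ja_j=-a_1$ and $\sum_jc_j=a_N-a_1-1$. Choosing $u=\rho\mathbf 1$ yields

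$$\operatorname{DualGap}(z)\ge\Delta\sum_jc_j(a_j-1)=\Delta\,(1-a_N(z)).\tag{4}$$

**Step 3. The deterministic term.** Take $b=1$, $N=T+1$, $\Delta=LD^2/(2N)$ and the exact oracle. If $z$ is supported on the first $t$ coordinates, then $G(z)$ is supported on the first $t+1$. By induction, every point that a worker holds before its $(t+1)$st call is supported on the first $t$ coordinates, and the final pool is supported on the first $T$. Thus $a_N(\bar z)=0$, and (4) gives a gap of at least $LD^2/(4T)$.

**Step 4. The multiscale oracle.** Fix a real number $S\in[1,R]$ and put $\theta=1/(2S)$. Let $d$ be the power of two in $[192KS^2,384KS^2)$. Let $h$ be the least integer with $4^h\ge2MT$. Use the chain with

$$N=\lceil\theta R\rceil+1\le\frac{3R}S,\qquad b=8^hd,\qquad \Delta=\min\Big\{\frac{LD^2}{2N},\frac{\sigma D}{4\sqrt{dN}}\Big\}.$$

Then $16d\delta^2\le\sigma^2$ and $dN\le1152\,ST$. In particular, the dimension $Nb$ is polynomial in $MT$, and

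$$\Delta\ge\min\Big\{\frac{LD^2S}{6R},\frac{\sigma D}{136\sqrt{ST}}\Big\}.\tag{5}$$

Give each coordinate of $B_j$ the weight $\omega_i=4^j/b$, and define the potential $\Phi(z)=1+\|z\|_\omega$. Then $|a_j(z)|\le4^{-j}\Phi(z)$ for $0\le j\le N+1$.

The *front* $J=J(z)$ is the least integer with $4^J\ge4\Phi(z)$. It satisfies

$$4^J<16\,\Phi(z),\qquad |c_j(z)|\le2\min\{1,4^{J-j}\}.\tag{6}$$

For blocks with $j\le J+h$, put

$$d_j=\begin{cases}\max\{1,\,2^{j-J}d\},&j\le J,\\ 8^{j-J}d,&J<j\le J+h.\end{cases}$$

Each $d_j$ is a power of two dividing $b$. The oracle answers a query $z$ as follows.

- It cuts each block with $j\le J+h$ into $d_j$ equal parts and picks one uniformly. It returns $d_jG(z)$ on that part and zero on the rest of the block.
- It draws a fresh $\chi\sim\operatorname{Bernoulli}(4^{-h})$ and returns $4^h\chi\,G(z)$ on all blocks with $j>J+h$.

This oracle is unbiased.

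**Step 5. The noise is bounded.** On a block with $j\le J+h$, the squared error is exactly $(d_j-1)\delta^2c_j^2$, whichever part is picked. By (6), every outcome satisfies

$$\|\tilde G(z)-G(z)\|^2\le4\delta^2\Big(d\sum_{k\ge0}2^{-k}+d\sum_{k\ge1}\frac{8^k}{16^{k}}+16^h\sum_{k>h}16^{-k}\Big)\le13d\delta^2\le\sigma^2.$$

**Step 6. The potential grows slowly.** If $\chi=0$, the support of the reply has weight at most

$$\sum_{j\le J+h}\frac{4^j}{d_j}\le\frac{4^J}d\Big(\sum_{k\ge0}2^{-k}+\sum_{k\ge1}2^{-k}\Big)\le\frac{48\,\Phi(z)}d\le\frac{\theta^2}K\Phi(z).$$

With probability at least $1-MT4^{-h}\ge1/2$, all $MT$ calls have $\chi=0$. We work on this event, and the rest of the argument is deterministic.

Let $P_r=\max_{\mathcal H_r}\Phi$, so $P_0=1$. Every query in round $s$ lies in $\mathcal H_s$. Hence the supports of one worker's $K$ replies in that round have total weight at most $\theta^2P_s$. Even with unlimited memory, Lemma 4 gives

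$$P_r\le P_{r-1}+\theta^2\sum_{s=1}^rP_s.\tag{7}$$

We claim that $P_r\le\lambda^r$, where $\lambda=1/(1-\theta)$. Suppose this holds before round $r$. Then $\sum_{s<r}P_s\le\lambda^{r-1}/\theta$, and (7) gives

$$(1-\theta^2)P_r\le(1+\theta)\lambda^{r-1},$$

which proves the claim.

Since $0<\theta\le1/2$, we have $\lambda\le4^\theta$. Therefore

$$a_N(\bar z)\le4^{-N}P_R\le4^{\theta R-N}\le\tfrac14.$$

The gap is always nonnegative, so (4) implies $\mathbb E[\operatorname{DualGap}(\bar z)]\ge3\Delta/8$.

**Step 7. Combining the instances.** If $S_*=S_1$, use Step 1. Otherwise $S_*=\max\{1,S_0\}\le R$, and we use Steps 4–6 with $S=S_*$. In that case $S\ge S_0$, which is equivalent to $LD^2S/R\ge\sigma D/\sqrt{ST}$. So (5) gives $\Delta\ge\sigma D/(136\sqrt{S_*T})$.

In both cases the expected gap is at least $\sigma D/(400\sqrt{S_*T})$. Use this instance if $\sigma D/\sqrt{S_*T}\ge LD^2/T$, and the instance of Step 3 otherwise. The larger of the two terms is at least half their sum, which proves the theorem. ∎

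### B.2 Proof of Theorem 2

**Step 1. One iteration.** Fix $e$ and write $z=z_{e-1}$, $w=w_e$, $w'=w'_e$ and $v=v_e$. Let $(g,\varepsilon)$ and $(g',\varepsilon')$ be the quantities of Lemma 5 for the first and second calls of Step. For every $u\in\mathcal Z$,

$$\begin{aligned}2\eta\langle g,w-v\rangle&\le\|v-z\|^2-\|v-w'\|^2-\|w-z\|^2+\varepsilon,\\ 2\eta\langle g',v-u\rangle&\le\|u-z\|^2-\|u-z_e\|^2-\|v-z\|^2+\varepsilon'.\end{aligned}$$

Young's inequality and $\|w-w'\|^2\le\varepsilon$ give

$$2\eta\langle g'-g,w-v\rangle\le2\eta^2\|g'-g\|^2+\tfrac12\|w-v\|^2\le2\eta^2\|g'-g\|^2+\|v-w'\|^2+\varepsilon.$$

Put $\zeta_e=g-G(z)$ and $\zeta_e'=g'-G(w)$. By smoothness,

$$\|g'-g\|^2\le3\big(L^2\|w-z\|^2+\|\zeta_e\|^2+\|\zeta_e'\|^2\big).$$

Add the three inner-product bounds and use $6\eta^2L^2\le1$:

$$2\eta\langle g',w-u\rangle\le\|u-z_{e-1}\|^2-\|u-z_e\|^2+6\eta^2\big(\|\zeta_e\|^2+\|\zeta_e'\|^2\big)+2\varepsilon+\varepsilon'.\tag{8}$$

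**Step 2. The error terms.** Let $\nu^2=\sigma^2/(S^2K)$. Each of $\zeta_e$ and $\zeta_e'$ has conditional mean zero and second moment at most $\sigma^2/(MSK)\le\nu^2$. Each local batch mean has variance at most $\sigma^2/(SK)$, so $\mathbb E\varepsilon$ and $\mathbb E\varepsilon'$ are at most $8\eta^2\nu^2$. The error terms in (8) do not depend on $u$, and their total expectation is at most $36\eta^2\nu^2$.

The point $w_e$ is fixed before the samples in $\zeta'_e$ are drawn. Hence

$$\mathbb E\max_{u\in\mathcal Z}\sum_e\langle\zeta_e',u-w_e\rangle\le D\,\mathbb E\Big\|\sum_e\zeta_e'\Big\|\le D\nu\sqrt E.$$

**Step 3. Summation.** Convexity-concavity gives

$$E\cdot\operatorname{DualGap}(\bar z)\le\max_{u\in\mathcal Z}\sum_e\langle G(w_e),w_e-u\rangle.$$

Sum (8) over $e$. Since $\eta=\min\{1/(3L),\,D/(6\nu\sqrt E)\}$,

$$\mathbb E[\operatorname{DualGap}(\bar z)]\le\frac{D^2}{2\eta E}+18\eta\nu^2+\frac{D\nu}{\sqrt E}\le\frac{3LD^2}{2E}+\frac{7D\nu}{\sqrt E}.\tag{9}$$

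Using $E\ge R/(8S)$ proves (3).

**Step 4. The choice of $S$.** Suppose $S_*\ge4$, and take $S=\lfloor S_*/4\rfloor\ge S_*/8$. Then $S\le\min\{M,R/4\}$ and $W/K\ge4S-1\ge2S$, so AvgSEG is admissible. Since $S\le S_0$, we have $LD^2S/R\le\sigma D/\sqrt{ST}$. Thus (3) is $O(\sigma D/\sqrt{S_*T})$.

If $S_*<4$, run projected stochastic extragradient on one worker for $E=\lfloor T/2\rfloor$ steps. This needs memory one. Steps 1–3 apply with exact projections, $\varepsilon=\varepsilon'=0$ and $\nu=\sigma$. Then (9) gives $O(LD^2/T+\sigma D/\sqrt T)$, which is the claimed order. ∎

### B.3 Proof of Theorem 3

Let $\rho=D/2$, and let $\xi$ be a uniform random sign drawn afresh at each call.

**Case $\alpha\ge1$.** On $[-\rho,\rho]^2$, take $F=\sigma x/2$ and $\tilde G=(\sigma/2+\sigma\xi,\,0)$. Since $\|\tilde G\|\le2\sigma$, nonexpansiveness of $\Pi$ gives $(Z_t^m)^2\le(4+16)\sigma^2/5=4\sigma^2$. Hence $\eta_t^m\ge\alpha D/(2\sigma\sqrt T)$.

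With conditional probability $1/2$, the reply defining $z_t^m$ is $(-\sigma/2,0)$. In that event, whatever $u_t^m$ is,

$$x_t^m+\rho\ge\min\{D,\ \eta_t^m\sigma/2\}\ge\frac D4\min\{1,\alpha/\sqrt T\}.$$

Otherwise $x_t^m+\rho\ge0$. The gap equals $\frac\sigma2(\bar x+\rho)$, so its expectation is at least $\frac{\sigma D}{16}\min\{1,\alpha/\sqrt T\}$.

**Case $\alpha<1$.** On $[-\rho,\rho]^3$, with coordinates $(x_1,x_2,y)$, take

$$F=\mu y,\qquad \mu=\sigma\min\Big\{1,\frac1{28\alpha\sqrt T}\Big\}.$$

With the convention $\operatorname{sgn}0=1$, use the oracle

$$\tilde G=\Big(\frac{\sigma\xi}{\sqrt2}\operatorname{sgn}x_1,\ -\frac{\sigma\xi}{\sqrt2}\operatorname{sgn}x_2,\ -\mu\Big).$$

It is unbiased, its error has norm $\sigma$, and $\|\tilde G\|\le2\sigma$.

We always have $\eta_t^m\sigma\le\rho$. For either value of $\xi$, one $x$-coordinate moves toward a farthest endpoint of its interval by $\eta_t^m\sigma/\sqrt2$, and so is not clipped. Hence $(Z_t^m)^2\ge\sigma^2/10$, which gives $\eta_t^m\le\sqrt{10}\,\alpha D/(\sigma\sqrt t)$.

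In step $t$, the largest $y$-coordinate among all iterates increases by at most $\mu\max_m\eta_t^m$. Averaging does not increase it. Therefore

$$\bar y\le\frac{7\mu\alpha D\sqrt T}\sigma\le\frac D4,$$

and

$$\operatorname{DualGap}(\bar z)=\mu(\rho-\bar y)\ge\frac{\mu D}4\ge\frac{\sigma D}{112}\min\Big\{1,\frac1{\alpha\sqrt T}\Big\}.\qquad∎$$
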